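\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\RevB}{\mathrm{Rev}_{\mathrm{BIC}}}
\newcommand{\SRev}{\mathrm{SRev}}
\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\BVCG}{\mathrm{BVCG}}

\title{A Sharp $\chi^2$ Threshold for the Robustness of\\ Multi-Item Mechanisms to Correlated Item Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much correlation between items a multiplicative revenue guarantee can tolerate when values are unbounded. Agents are independent, priors are discrete, and correlation is measured by an $f$-divergence between an agent's prior and the product of its own marginals. For additive agents, a bound on the divergence makes simple mechanisms a constant approximation if and only if $f$ grows at least quadratically. More precisely: (i) if each agent's $\chi^2$-divergence is at most $K^2$, then selling separately or running VCG with entry fees is an $O(1+K)$-approximation to the optimal Bayesian revenue, for any number of agents and items, and this rate is tight; (ii) if it is at most $\delta^2$ for each of $n$ agents, then one dominant-strategy mechanism, built from the marginals and $\delta$ alone, earns a $1-O(n\delta^{1/3})$ fraction of the optimal dominant-strategy revenue under every such prior; (iii) for every subquadratic $f$, including total variation, Kullback--Leibler and all R\'enyi orders below $2$, the gap between simple and optimal mechanisms is infinite at arbitrarily small divergence. For subadditive agents, (ii) holds at every order above $2$ and fails at order $2$. The main tool is an area argument on menus: under independent additive values, the minimum of the payment and the value of the non-favorite items has a bounded second moment in every truthful single-agent mechanism.
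\end{abstract}

\section{Introduction}

Much of the theory of multi-item auctions assumes that an agent's values for different items are independent. Under this assumption, simple mechanisms earn a constant fraction of the optimal revenue, whatever the marginals and however many items are for sale \cite{BILW,Yao,CDW,RW}. Without it, two items suffice to make the optimal revenue infinite while every finite menu earns a finite amount \cite{BCKW,HN19}. Since independence never holds exactly, one would like to know in what sense it must hold approximately.

Existing answers lie at two extremes. Makur, Mertzanidis, Psomas and Terzoglou \cite{MMPT} show that closeness in total variation (TV) distance preserves the guarantees. This is a mild requirement, but the loss is the distance times an upper bound on the values, so the result says nothing when the largest value is far above the revenue. Cai and Oikonomou \cite{CO} and Livanos, Patton and Singla \cite{LPS} obtain multiplicative guarantees for Markov Random Fields (MRFs). Their parameter $\Delta$, however, controls likelihood ratios pointwise, and a single very unlikely combination of values can make it arbitrarily large. The two notions are compared in \cite[Section 4.4]{MMPT}, with Kullback--Leibler (KL) divergence as an intermediary. That comparison suggests a question: \emph{what is the weakest statistical distance to independence under which multiplicative guarantees survive?}

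In this work we show that, among $f$-divergences and for additive agents, the answer is the $\chi^2$-divergence.

\paragraph{Our Contributions.}
There are $n$ independent agents with discrete priors and unbounded values. For the prior $P$ of one agent, let $\chi(P)^2$ be the $\chi^2$-divergence of $P$ from the product of its marginals.

We begin in Section~\ref{sec:robust} with a structural fact about truthful single-agent mechanisms (\textbf{Lemma~\ref{lem:key}}). Let $p$ be the payment and let $N$ be the agent's value for all items except her favorite. Under independent additive values, neither $p$ nor $N$ has a second moment bounded in terms of the optimal revenue, but $\min\{p,N\}$ does. The reason is that a type who pays a lot, and needs two items to do so, adds a rectangle to the region that the menu covers in the unit square. Independence bounds the probability of such types by the area they add, and the total area is at most one.

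This gives our main robustness result (\textbf{Theorem~\ref{thm:dsic}}). Fix the marginals, and consider all priors with $\chi\le\delta$ for each additive agent, where $\delta\le(4n)^{-3}$. A dominant strategy incentive compatible (DSIC) mechanism designed for one of these priors can be turned into a single DSIC mechanism that works for all of them. The loss is an $O(n\delta^{1/3})$ fraction of the optimal revenue, regardless of the number of items and the range of the values. The optimal Bayesian incentive compatible (BIC) revenue is stable in the same sense (\textbf{Theorem~\ref{thm:bic}}). Both results hold for subadditive agents if order $2$ is replaced by any order $\alpha>2$.

We then show that these hypotheses are sharp (\textbf{Theorem~\ref{thm:lower}}). For two additive items and any subquadratic $f$, the optimal revenue can be infinite at arbitrarily small $f$-divergence from a product prior of constant revenue. For two submodular items, $\chi^2$ itself is too weak. For correlation between agents, every $f$-divergence is too weak.

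In Section~\ref{sec:apps} we turn to simple mechanisms for additive agents. Selling separately or using VCG with entry fees is an $O(1+\max_i\chi(\D_i))$-approximation to the optimal BIC revenue (\textbf{Theorem~\ref{thm:simple}}), and the linear rate is tight. In fact $\chi$ can be replaced by a smaller parameter that involves only pairs and triples of items, and that stays bounded for sparse dependence among arbitrarily many items. Together these results characterize the $f$-divergences that preserve simple mechanisms (\textbf{Theorem~\ref{thm:char}}). They also give a necessary condition for an infinite gap that needs no bound on the values: some set of at most three items has infinite $\chi^2$-divergence (\textbf{Corollary~\ref{cor:gap}}).

Our results concern revenue only, and they keep the marginals fixed. They therefore do not subsume the additive guarantees of \cite{MMPT}, which allow arbitrary bounded objectives and perturbations. We do not claim that the exponent $1/3$ or the factor $n$ is optimal.

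\paragraph{Related Work.}
The closest work is \cite{MMPT}, which builds on the robustness results of Brustle, Cai and Daskalakis \cite{BCD}. For one additive agent with values bounded by $H$ and a prior within TV distance $\delta$ of a product, \cite{MMPT} prove $\max\{\SRev,\BRev\}\ge\frac16\Rev-\frac76H\delta$. For MRFs, \cite{LPS} give an $O(1+\Delta)$-approximation for one subadditive agent, improving on \cite{CO}. Our bounds do not imply theirs, but ours apply to priors with $\Delta=\infty$. Other models of limited dependence include linear correlations \cite{BDHS}, smoothing \cite{PSW19} and pairwise independence \cite{CGLW}. Carroll \cite{Carroll} studies known marginals with unrestricted dependence.

Hart and Nisan \cite{HN25} prove that the square root of the optimal single-agent revenue is Lipschitz in Wasserstein distance. This does not imply our results: a prior with arbitrarily small $\chi$ can have $\E[N]=\infty$ and lie at infinite Wasserstein distance from the product of its marginals (Appendix~\ref{app:lower}). For the same reason, an analysis that charges the non-favorite items at their full value cannot reach the threshold.

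We use several known ideas. Lemma~\ref{lem:discount} is a variant of the discounting argument attributed to Nisan; see \cite{HN25,LPS}. The core--tail analysis and the use of entry fees follow \cite{BILW,Yao,CDW}. Treating expensive options separately is in the spirit of \cite{BGN}. The rule that serves an unusual agent alone comes from \cite{DFK,MMPT}, and resampling reports to match another prior is used in \cite{BCD}. Our lower bounds use the gap sequences of \cite{BCKW,HN19} (see also \cite{PSW22}), with directions that approach an axis geometrically as in \cite{PSW19}. To our knowledge, the second-moment bound and the location of the threshold are new.

\section{Preliminaries}

There are $n$ quasi-linear agents and $m$ items. An agent's type $t=(t_1,\dots,t_m)$ lies in a product of countable sets. It determines a monotone valuation $v:2^{[m]}\to[0,\infty)$ with $v(\emptyset)=0$, where $v(S)$ depends only on $(t_j)_{j\in S}$. We consider the class of additive valuations and the class of subadditive valuations. Unless stated otherwise, agents are independent and the prior is $\D=\times_i\D_i$.

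For a valuation $v$, write $v_j=v(\{j\})$ and $|v|=v([m])$, and let $v(x)$ be the expected value of a lottery $x$ over bundles. The restriction of $v$ to $S$ is $v^S(U)=v(S\cap U)$, and $v^j=v^{\{j\}}$. Subadditivity gives
\begin{equation}\label{eq:restrict}
0\le v-v^S\le v([m]\setminus S).
\end{equation}
The \emph{favorite} item $j^*$ maximizes $v_j$, with ties broken by index, and $N(v)=v([m]\setminus\{j^*\})$.

\paragraph{Mechanism Design Considerations.}
A mechanism accepts any valuation in the class as a report and may leave items unallocated. DSIC mechanisms are required to be ex-post individually rational (IR), in expectation over their own coins. BIC mechanisms are required to be interim IR.

A \emph{single-agent mechanism} is a truthful and IR map $v\mapsto(x(v),p(v))$. We assume $p\ge0$ and $p(0)=0$. This loses nothing: truthfulness and IR give $p(v)\ge p(0)$ and $p(0)\le0$, and subtracting $p(0)$ from every payment preserves both properties. A DSIC mechanism induces a single-agent mechanism for every profile of the other reports. A BIC mechanism induces one through each agent's interim lottery and payment.

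The \emph{menu} of $(x,p)$ is the closure of its range. For $T\ge0$ and $\eta\in[0,1)$, the \emph{$(\eta,T)$-discount} offers the same menu, but charges $q-\eta(q-T)_+$ for an option with list price $q$. A best option exists by compactness. The agent keeps her original option whenever it is still a best one. Let $x_\eta(v)$ and $q_\eta(v)$ be the lottery and list price she chooses, and let $G_\eta(v)=(q_\eta(v)-T)_+$.

\begin{lemma}\label{lem:discount}
For $0\le\eta<\eta'<1$ and all valuations $v,w$,
\[
(\eta'-\eta)\big(G_\eta(v)-G_{\eta'}(w)\big)\le(v-w)(x_\eta(v))-(v-w)(x_{\eta'}(w)).
\]
In particular, the payment rule $p'$ of the $(\frac12,0)$-discount satisfies
\begin{equation}\label{eq:half}
p(v)\le2p'(w)+2(v-w)(x(v))\qquad\text{whenever }w\le v.
\end{equation}
\end{lemma}

\begin{proof}
At discount $\eta$, the valuation $v$ prefers its option to that of $w$. At discount $\eta'$, the valuation $w$ prefers its option to that of $v$. Add the two inequalities.
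\end{proof}

\paragraph{The Designer's Objective.}
$\Rev(\M,\D)$ is the expected revenue of $\M$. Its suprema over DSIC and BIC mechanisms are $\Rev(\D)$ and $\RevB(\D)$. For additive agents, $\SRev$ is the sum of the optimal single-item revenues. In \emph{VCG with entry fees}, each agent may pay a fee, which depends on the other bids, for the right to buy any items at the highest competing bids. The best revenue of such a mechanism is $\BVCG$. For one agent this is $\BRev$, the revenue from pricing the grand bundle.

For one agent, let $r_j=\sup_s s\Pr[v_j\ge s]$, which is the optimal revenue from item $j$ alone \cite{Mye}, and let $r=\sum_jr_j$. Integrating the tail bound gives, for every $y\ge0$,
\begin{equation}\label{eq:trunc}
\E[\min\{y,v_j\}^2]\le2yr_j.
\end{equation}

\paragraph{Statistical Distance.}
For the prior $P$ of one agent, let $P^\times$ be the product of its marginals and let $L=P/P^\times$. Define
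\[
d_\alpha(P)=\|L-1\|_{L^\alpha(P^\times)},\qquad\chi(P)=d_2(P),\qquad D_f(P)=\E_{P^\times}[f(L)].
\]
Here $f:(0,\infty)\to[0,\infty)$ is convex with $f(1)=0$, and $f(0)$ is its limit at $0$. We call $f$ \emph{subquadratic} if $\liminf_{x\to\infty}f(x)/x^2=0$. TV distance, squared Hellinger distance, KL divergence and the power divergences of order below $2$ are all subquadratic. The last family is equivalent to the R\'enyi divergences of those orders. By H\"older's inequality, for $Z\ge0$,
\begin{equation}\label{eq:holder}
\big|\E_{P^\times}[(L-1)Z]\big|\le d_\alpha(P)\,\|Z\|_{L^{\alpha/(\alpha-1)}(P^\times)}.
\end{equation}

\begin{definition}
Let $\Q=\times_iQ_i$, where each $Q_i$ is a product over the items. The ball $\B_\alpha(\Q,\delta)$ consists of all priors $\times_i\D_i$ with $\D_i^\times=Q_i$ and $d_\alpha(\D_i)\le\delta$ for every $i$. A setting is \emph{admissible} if valuations are additive and $\alpha=2$, or if they are subadditive and $2<\alpha<\infty$.
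\end{definition}

The letter $C$ denotes constants that depend only on $\alpha$.

\section{Robustness of Mechanisms Under $\chi^2$-Divergence}\label{sec:robust}

Proofs omitted from this section appear in Appendices~\ref{app:robust} and~\ref{app:lower}. Our positive results at order $2$ rest on the following lemma.

\begin{lemma}\label{lem:key}
For an additive agent with a product prior $Q$, every single-agent mechanism satisfies
\[
\|\min\{p,N\}\|_{L^2(Q)}\le30\,\Rev(Q).
\]
\end{lemma}

The essential case is that of two items.

\begin{lemma}\label{lem:area}
For two additive items with a product prior $Q$, every single-agent mechanism satisfies $\E_Q[\min\{p,v_1,v_2\}^2]\le144\,r_1r_2$.
\end{lemma}

\begin{proof}
Assume $0<r_1,r_2<\infty$, and identify a lottery with its vector $x\in[0,1]^2$ of marginal probabilities. On the event $p(v)\le4p'(v^1)$, the minimum is at most $\min\{4p'(v^1),v_2\}$. By independence and \eqref{eq:trunc}, this event contributes at most $8r_2\E[p'(v^1)]\le8r_1r_2$. The same holds for the event $p(v)\le4p'(v^2)$.

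Let $B$ be the set of remaining valuations in the support. By \eqref{eq:half}, each $v\in B$ satisfies
\begin{equation}\label{eq:both}
v_1x_1(v)>p(v)/4\qquad\text{and}\qquad v_2x_2(v)>p(v)/4.
\end{equation}
It suffices to show that $\E_Q[p^2\one_B]\le128\,r_1r_2$.

For $s\in\{2^k:k\in\mathbb Z\}$, let $B_s=\{v\in B:s<p(v)\le2s\}$. Let $U_s\subseteq[0,1]^2$ be the union of the rectangles $[0,x_1(w)]\times[0,x_2(w)]$ over all $w$ in the support with $p(w)\le s$. To each $v\in B_s$ attach the rectangle
\[
Z_v=\prod_{j=1,2}\Big[x_j(v)-\frac{s}{4v_j},\;x_j(v)\Big].
\]
By \eqref{eq:both}, $Z_v\subseteq U_{2s}$. Moreover, $Z_v$ is disjoint from $U_{s/2}$. Otherwise some $w$ with $p(w)\le s/2$ would have $v\cdot x(w)\ge v\cdot x(v)-s/2$, and $v$ would strictly prefer to report $w$.

Slide all the rectangles $Z_v$ left until they touch the vertical axis. This cannot increase the area of their union, because on each horizontal line a union of intervals is at least as long as each of its members. Then slide them down to the horizontal axis. After rescaling the two axes, we get
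\[
\operatorname{area}(U_{2s}\setminus U_{s/2})\ge\frac{s^2}{16r_1r_2}\operatorname{area}\Big(\bigcup_{v\in B_s}[0,r_1/v_1]\times[0,r_2/v_2]\Big).
\]
The last area is at least $Q(B_s)$. To see this, let $V\sim Q$ and assign to $v$ the cell $\prod_j\big(\Pr[V_j>v_j],\Pr[V_j\ge v_j]\big]$. These cells are disjoint. The cell of $v$ has area $Q(v)$ by independence, and it lies in $[0,r_1/v_1]\times[0,r_2/v_2]$.

Each point of the unit square belongs to at most two of the sets $U_{2s}\setminus U_{s/2}$. Therefore
\[
\E_Q[p^2\one_B]\le\sum_s4s^2Q(B_s)\le64\,r_1r_2\sum_s\operatorname{area}(U_{2s}\setminus U_{s/2})\le128\,r_1r_2.\qedhere
\]
\end{proof}

\subsection{DSIC Mechanisms}

Our main robustness theorem is the following.

\begin{theorem}[Robustness for DSIC]\label{thm:dsic}
Consider an admissible setting with $\Rev(\Q)<\infty$ and $0<\delta\le(4n)^{-3}$. For every DSIC mechanism $\M$ there is a DSIC mechanism $\widehat\M$, depending only on $\M$, $\Q$ and $\delta$, such that for all $\D,\D'\in\B_\alpha(\Q,\delta)$,
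\[
\Rev(\widehat\M,\D')\ge\Rev(\M,\D)-Cn\delta^{1/3}\,\Rev(\Q).
\]
\end{theorem}

Taking $\D=\Q$ and then $\D'=\Q$ shows that $\Rev(\D)=(1\pm Cn\delta^{1/3})\Rev(\Q)$ throughout the ball. Consequently, if $\M$ earns a $\gamma$ fraction of the optimum under $\Q$, then $\widehat\M$ earns a $\gamma-2Cn\delta^{1/3}$ fraction of the optimum under every prior in the ball.

The proof uses a single-agent statement. Lemma~\ref{lem:key} shows that large payments are close to a sum of functions of one item each, and the expectation of such a sum depends only on the marginals. A discount is needed to make the comparison. We apply it only to high prices, so that ordinary types keep their allocations.

\begin{lemma}\label{lem:transfer}
Consider one agent in an admissible setting, with a product prior $Q$ and $R=\Rev(Q)<\infty$. Let $0<\eps\le\frac14$ and $T=R/\eps^4$. Let $\hat p$ be the payment rule of the $(2\eps,T)$-discount of $(x,p)$.
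\begin{enumerate}
\item[(a)] Every valuation with $|v|\le T$ keeps its original lottery and payment.
\item[(b)] For all $P,P'\in\B_\alpha(Q,\eps^3)$, we have $\E_{P'}[\hat p]\ge\E_P[p]-C\eps R$. In particular, $\E_P[p]\le(1+C\eps)R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dsic}]
Let $\eps=\delta^{1/3}$, $R_i=\Rev(Q_i)\le\Rev(\Q)$ and $T_i=R_i/\eps^4$. Call agent $i$ \emph{low} if her report has $|v|\le T_i$. Every prior in the ball has $d_{\mathsf{TV}}(\D_i,Q_i)\le\delta/2$. Agent $i$ therefore fails to be low with probability at most $\eps^4+\delta/2\le\delta$.

Define $\widehat\M$ as follows. If all other agents are low, agent $i$ faces the $(2\eps,T_i)$-discount of the mechanism that $\M$ induces for her. Otherwise she receives nothing and pays nothing. Her menu does not depend on her own report, so $\widehat\M$ is DSIC and IR. It is also feasible. If everyone is low, it reproduces $\M$ by Lemma~\ref{lem:transfer}(a), and otherwise it serves at most one agent.

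Let $\Phi_i(t_{-i})$ be the expected payment of agent $i$ in $\M$ when $t_i\sim\D_i$. By Lemma~\ref{lem:transfer}(b), $0\le\Phi_i\le CR_i$, and her expected payment in $\widehat\M$ under $\D'$ is at least
\[
\E_{\D'_{-i}}\big[\Phi_i\cdot\one\{\text{all others are low}\}\big]-C\eps R_i\ \ge\ \E_{\D_{-i}}[\Phi_i]-2n\delta\,CR_i-C\eps R_i.
\]
Here we used $d_{\mathsf{TV}}(\D_{-i},\D'_{-i})\le n\delta$. Since $n\delta\le\eps$, summing over $i$ proves the theorem.
\end{proof}

\subsection{BIC Mechanisms}

The same lemma shows that the optimal BIC revenue is stable. In this case the new mechanism is allowed to depend on the true prior.

\begin{theorem}[Robustness for BIC]\label{thm:bic}
Under the assumptions of Theorem~\ref{thm:dsic}, every $\D\in\B_\alpha(\Q,\delta)$ satisfies $|\RevB(\D)-\RevB(\Q)|\le Cn\delta^{1/3}\,\Rev(\Q)$.
\end{theorem}

\paragraph{On the Tightness of the Hypotheses.}
It is not surprising that TV distance fails, since a bad instance can be hidden in a rare event. The next theorem shows that the failure persists all the way up to quadratic growth.

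\begin{theorem}\label{thm:lower}
In (i)--(iii) there are one agent and two items, and the prior $P$ satisfies $r_1,r_2\le2$, $\BRev(P)\le8$ and $\Rev(P^\times)\le16$.
\begin{enumerate}
\item[(i)] For every subquadratic $f$ and $\delta>0$, there is an additive $P$ with $D_f(P)\le\delta$ and $\Rev(P)=\infty$.
\item[(ii)] For every integer $K\ge1$, there is an additive $P$ with $\chi(P)\le K$ and $\Rev(P)\ge K/32$.
\item[(iii)] For every $\delta>0$ and $K>0$, there is a submodular $P$ with $\chi(P)\le\delta$ and $\Rev(P)\ge K$.
\item[(iv)] For every $f$ and $\delta>0$, there is a joint prior $P$ for two correlated agents and one item with $D_f(P)\le\delta$, $\Rev(P)=\infty$ and $\Rev(P^\times)\le3$. Here $P^\times$ is the product of the two agents' marginals.
\end{enumerate}
\end{theorem}

Thus the orders $\alpha$ under which revenue is multiplicatively robust are exactly $\alpha\ge2$ for additive agents and $\alpha>2$ for subadditive agents. Independence across agents cannot be relaxed in this way at all.

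\section{Applications}\label{sec:apps}

Throughout this section, agents are additive. The omitted proof is in Appendix~\ref{app:simple}.

\subsection{Simple Mechanisms}

With many items, $\chi$ can be large even when each item depends on only a few others. We therefore use a finer parameter. For $S\subseteq[m]$, let $P_S$ be the law of $(t_j)_{j\in S}$, and set
\[
L^S=P_S/P_S^\times,\qquad L_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}L^U,\qquad\chi_S=\|L_S\|_{L^2(P^\times)}.
\]
Then $L^S=\sum_{U\subseteq S}L_U$, with $L_\emptyset=1$ and $L_{\{j\}}=0$. When $\chi(P)<\infty$, the $L_S$ are the orthogonal Hoeffding components of $L$ \cite{Hoe}, so $\chi(P)^2=\sum_{|S|\ge2}\chi_S^2$.

\begin{definition}
$\displaystyle\kappa(P)=\sup\Big\{\sum_{|S|\in\{2,3\}}\chi_S\prod_{j\in S}a_j\ :\ a\ge0,\ \|a\|_2=1\Big\}$.
\end{definition}

The Cauchy--Schwarz inequality gives $\kappa(P)\le\chi(P)$. The AM--GM inequality gives
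\[
\kappa(P)\le\max_j\sum_{S\ni j,\ |S|\in\{2,3\}}\chi_S.
\]
For example, suppose the items are the vertices of a graph of maximum degree $d$, and disjoint sets of items with no edge between them are independent. Then $\chi_S=0$ for disconnected $S$, so $\kappa=O(d^2\max_{|S|\le3}\chi(P_S))$ for every $m$.

\begin{theorem}\label{thm:simple}
For independent additive agents, let $\kappa=\max_i\kappa(\D_i)\le\max_i\chi(\D_i)$. Then
\[
\RevB(\D)\le32\,\BVCG(\D)+(96+272\kappa)\,\SRev(\D).
\]
For one agent, $\Rev(\D)\le8\,\BRev(\D)+(15+60\kappa)\,\SRev(\D)$.
\end{theorem}

By Theorem~\ref{thm:lower}(ii), the linear dependence on $\chi$, and hence on $\kappa$, is optimal already for one agent and two items.

\subsection{Gaps between Simple and Optimal Mechanisms}

We can now answer the question from the introduction.

\begin{theorem}[The threshold]\label{thm:char}
For independent additive agents, the following are equivalent.
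\begin{enumerate}
\item[(a)] $\liminf_{x\to\infty}f(x)/x^2>0$.
\item[(b)] For every $\delta>0$ there is $K<\infty$ such that, for all $n$ and $m$, $\max_iD_f(\D_i)\le\delta$ implies $\RevB(\D)\le K\max\{\SRev(\D),\BVCG(\D)\}$.
\item[(c)] For some $\delta>0$, every prior for one agent and two items with $D_f\le\delta$ and finite $\SRev$ has finite optimal revenue.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a) there is $A<\infty$ with $(x-1)^2\le A(1+f(x))$ for all $x\ge0$. Hence $\chi^2\le A(1+D_f)$, and Theorem~\ref{thm:simple} gives (b). For one agent, a union bound gives $\BRev\le m\,\SRev$, so (b) implies (c). If (a) fails, then (c) fails by Theorem~\ref{thm:lower}(i).
\end{proof}

Theorem~\ref{thm:lower}(i) shows that the lower bound on TV distance in \cite[Corollary 2]{MMPT} has no analogue for unbounded values. The following condition takes its place.

\begin{corollary}\label{cor:gap}
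If one additive agent has $\SRev(P)<\infty$ and $\Rev(P)=\infty$, then $\chi(P_S)=\infty$ for some set $S$ of at most three items.
\end{corollary}

\begin{proof}
Otherwise $\kappa(P)$ and $\BRev(P)$ are finite, and Theorem~\ref{thm:simple} bounds $\Rev(P)$.
\end{proof}

\appendix

\section{Proofs missing from Section~\ref{sec:robust}: upper bounds}\label{app:robust}

We first record a pointwise decomposition for one additive agent with $0<r<\infty$. Let $n_s=|\{j:v_j>s\}|$, and define
\[
h_{jk}=\min\{p'(v^{\{j,k\}}),v_j,v_k\},\qquad H=\max_{j<k}h_{jk}\one\{v_j,v_k>r\},
\]
\[
X=\sum_j\min\{v_j,r\},\qquad W=\int_r^\infty(n_s-2)_+\,ds.
\]
We claim that
\begin{equation}\label{eq:decomp}
\min\{p,N\}\le2(X+H+W).
\end{equation}
This is trivial for $m=1$, where we set $H=0$. Otherwise let $j$ be the favorite item, let $k$ be the second favorite, and let $N_2$ be the total value of the rest. Then $N=v_k+N_2$, and \eqref{eq:half} gives $p\le2p'(v^{\{j,k\}})+2N_2$. Hence $\min\{p,N\}\le2(h_{jk}+N_2)$. Finally, $h_{jk}\le H+\min\{v_k,r\}$ and $N_2=W+\sum_{l\ne j,k}\min\{v_l,r\}$, which proves the claim.

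The restriction of $p'$ to two items is a two-item mechanism. So, under the product $Q$ of the marginals, Lemma~\ref{lem:area} gives
\begin{equation}\label{eq:pair}
\|h_{jk}\|_{L^2(Q)}\le12\sqrt{r_jr_k}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $R=\Rev(Q)$. We may assume $0<r\le R<\infty$. By \eqref{eq:pair}, $\|H\|_2^2\le\sum_{j<k}144r_jr_k\le72r^2$.

For every integer $a\ge0$ we have $(a-2)_+^2\le\binom a3$. Also, $\E_Q\binom{n_s}3\le(r/s)^3/6$. Minkowski's inequality then gives $\|W\|_2\le6^{-1/2}\int_r^\infty(r/s)^{3/2}ds\le r$.

By \eqref{eq:trunc}, $\operatorname{Var}_Q(X)\le2r^2$. By Chebyshev's inequality, the grand bundle sells at price $\E X-2r$ with probability at least $\frac12$. Hence $\E X\le2R+2r$ and $\|X\|_2\le(4+\sqrt2)R$. Substituting into \eqref{eq:decomp} gives the bound $2(5+\sqrt2+\sqrt{72})R\le30R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
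Suppose $q_{2\eps}(v)\le T$. Then the chosen option is not discounted, so the original option is at least as good and is the one chosen. By IR, this is the case whenever $|v|\le T$, which proves (a). It also shows that, for all $v$,
\begin{equation}\label{eq:split}
p=\min\{p,T\}+G_0,\qquad\hat p\ge\min\{p,T\}+(1-2\eps)G_{2\eps}.
\end{equation}

For (b), assume $R>0$, since the claim is trivial otherwise. Posting a price for a bundle $S$ shows that $Q(v(S)\ge s)\le R/s$. In particular, the event $A=\{|v|>T\}$ has $Q(A)\le\eps^4$. By \eqref{eq:holder} and $\chi\le d_\alpha$, every $Z\ge0$ that vanishes outside $A$ satisfies
\begin{equation}\label{eq:rare}
\max\{\E_PZ,\E_{P'}Z\}\le(\eps^2+\eps^3)\|Z\|_{L^2(Q)}.
\end{equation}

\emph{Step 1: small payments.} We have $\E_Q[\min\{p,T\}^2]\le TR$. By \eqref{eq:holder}, the expectations of $\min\{p,T\}$ under $P$ and $P'$ differ by at most $2\eps^3\sqrt{TR}=2\eps R$.

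\emph{Step 2: single-item terms.} Let $F_j=G_\eps(v^j)$. This is a function of $t_j$, so $\mu_F=\sum_j\E F_j$ is the same under $P$, $P'$ and $Q$. We show that $\mu_F\le4R$.

On valuations of the form $s\cdot\one\{j\in S\}$, the $(\eps,T)$-discount is a single-item mechanism. By the payment identity \cite{Mye}, its payment satisfies $\pi(s)\le\int_{[0,s]}z\,d\nu(z)$ for a measure $\nu$ of mass at most one. Therefore
\[
(1-\eps)F_j=(\pi(v_j)-T)_+\le\int_{(T,v_j]}z\,d\nu(z).
\]
It follows that $(1-\eps)\E F_j\le\rho_j$, where $\rho_j=\sup_{s>T}s\,Q(v_j\ge s)$.

Now post item prices $s_j>T$. By subadditivity, the agent buys exactly item $j$ if $v_j\ge s_j$ and $v_k\le T$ for all $k\ne j$. Under $Q$, the second event is independent of the first and has probability at least $\frac12$. Thus $\sum_j\rho_j\le2R$, and $\mu_F\le4R$.

\emph{Step 3: an upper bound on $G_0$.} Lemma~\ref{lem:discount} and \eqref{eq:restrict} give $G_0(v)\le F_{j^*}+N/\eps$. By IR, $G_0\le p\one_A$. Hence
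\[
G_0\le\sum_jF_j+\eps^{-1}\min\{p,N\}\one_A.
\]
We claim that $\E_P[\min\{p,N\}\one_A]\le C\eps^2R$, so that $\E_PG_0\le\mu_F+C\eps R$. In the additive case this follows from Lemma~\ref{lem:key} and \eqref{eq:rare}.

In the subadditive case, suppose $N>s$, and let $k$ be the first index with $v([k])\ge s/3$. Then $v([m]\setminus[k])\ge s/3$, by the following cases.
\begin{itemize}
\item If $v_k<s/3$, then $v([k])<2s/3$, while $|v|>s$.
\item If $k=j^*$, then $s<N\le v([k-1])+v([m]\setminus[k])$.
\item Otherwise $v_{j^*}\ge v_k\ge s/3$, which forces $j^*>k$.
\end{itemize}
The event that $k$ is the first such index depends only on $t_1,\dots,t_k$. Independence therefore gives $Q(N>s)\le(3R/s)^2$. Hence
\[
\E_Q[N\one_A]\le\int_0^\infty\min\{\eps^4,9R^2/s^2\}\,ds=6\eps^2R.
\]
Also $\|N\|_{L^{\alpha/(\alpha-1)}(Q)}\le CR$, because $\alpha/(\alpha-1)<2$. The claim now follows from \eqref{eq:holder}.

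\emph{Step 4: a lower bound on $G_{2\eps}$.} Let $Y_j=\min\{F_j,\,v([m]\setminus\{j\})/\eps\}$ and $Y=\sum_jY_j$. Lemma~\ref{lem:discount} and \eqref{eq:restrict} give $F_{j^*}\le G_{2\eps}(v)+Y_{j^*}$. For $j\ne j^*$, IR gives $F_j\le v_j/(1-\eps)\le v_{j^*}/\eps$, so $F_j=Y_j$. Therefore
\[
G_{2\eps}\ge\sum_jF_j-Y.
\]
By independence, $\E_QY_j^2\le\E\int_0^{F_j}2s\cdot\frac{R}{\eps s}\,ds=2R\,\E F_j/\eps$, and $\E_QY_jY_k\le\E F_j\,\E F_k$ for $j\ne k$. So $\E_QY^2\le8R^2/\eps+16R^2\le16R^2/\eps$. Since $F_j>0$ requires $v_j>T$, the sum $Y$ vanishes outside $A$. By \eqref{eq:rare}, $\E_{P'}Y\le8\eps R$. Hence $(1-2\eps)\E_{P'}G_{2\eps}\ge\mu_F-16\eps R$.

Combining Steps 1, 3 and 4 with \eqref{eq:split} proves the inequality in (b). The last assertion is the case $P'=Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bic}]
Let $\D,\D'$ lie in the ball and let $\M$ be BIC for $\D$. We build a mechanism that is BIC for $\D'$. Use $\eps$, $R_i$, $T_i$ and ``low'' as in the proof of Theorem~\ref{thm:dsic}. Let $(\hat x_i,\hat p_i)$ be the $(2\eps,T_i)$-discount of agent $i$'s interim mechanism. Viewing priors as distributions over valuations, set
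\[
\omega_i(v)=\min\{\D_i(v),\D_i'(v)\}\,\one\{|v|\le T_i\}.
\]
The total mass of $\omega_i$ is $1-\beta_i$, where $\beta_i\le2\delta$.

Independently of her report, agent $i$ is declared \emph{absent} with probability $\beta_i$. Otherwise, on report $v$, she is \emph{regular} with probability $\omega_i(v)/\D'_i(v)$, taken to be $0$ off the support, and \emph{special} with the remaining probability. Under $\D'_i$ she is not special with probability $s_i=1-\beta_i(1-\beta_i)\ge1-\beta_i$. So $s_i\D_i-(1-\beta_i)\omega_i$ is a nonnegative measure, and its mass is $\beta_i$. Replace the report of an absent agent by a draw from the normalization of this measure. Conditioned on not being special, agent $i$'s input then has law $\D_i$.

If nobody is special, run $\M$ on these inputs and serve only the regular agents. If exactly one agent is special, serve her alone with the lottery $\hat x_i(v)$. Otherwise serve nobody. A served agent pays $\hat p_i(v)$.

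Agent $i$ is served with probability $(1-\beta_i)\prod_{k\ne i}s_k\ge1-2n\delta$, whatever she reports. Conditioned on being served, she receives $\hat x_i(v)$; for a regular agent this is Lemma~\ref{lem:transfer}(a). So the mechanism is BIC and interim IR for $\D'$. By Lemma~\ref{lem:transfer}(b), its revenue is at least $\Rev(\M,\D)-C(\eps+n\delta)\sum_iR_i$. Apply this with $\D=\Q$ and with $\D'=\Q$.
\end{proof}

\section{Proofs missing from Section~\ref{sec:robust}: lower bounds}\label{app:lower}

A \emph{ladder} is a finite or infinite sequence of steps $(u_k,x_k,g_k)_{k\ge1}$. Here $u_k$ is a subadditive valuation on two items with $u_k(\{1\})=1$ and $\theta_k:=u_k(\{2\})\in(0,1]$, $x_k$ is a lottery, and $g_k>0$. With $x_0=\emptyset$, we require
\[
u_k(x_k)-u_k(x_l)\ge g_k\qquad\text{for all }0\le l<k.
\]

\paragraph{From a ladder to a prior.}
Fix weights $c_k\in(0,1]$ and $\sigma\in(0,\frac12]$. Choose scales $M_k$ so that $M_k$, $\theta_kM_k$ and $g_kM_k$ at least double at each step, and $\theta_kM_k\ge2^k/\sigma$. These conditions hold whenever each $M_k$ is large enough given the earlier ones.

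Types are pairs $(k,l)$ of step indices or zeros. Item $1$ alone is worth $M_k$ and item $2$ alone is worth $\theta_lM_l$, where index $0$ means value $0$. For $k\ge1$, type $(k,k)$ has valuation $M_ku_k$. All other types are additive. Let $Q$ be the product prior with $\Pr[t_1=k]=1/M_k$ and $\Pr[t_2=k]=1/(\theta_kM_k)$, and with the remaining mass of each marginal, at least $\frac12$, on $0$. Define
\[
P=Q+\sum_k\frac{c_k}{4M_k}\big(\one_{(k,k)}-\one_{(k,0)}-\one_{(0,k)}+\one_{(0,0)}\big).
\]
The marginals are unchanged. The ratio $L=P/Q$ behaves as follows.
\begin{itemize}
\item At $(k,k)$ it equals $\lambda_k=1+c_k\theta_kM_k/4$, and $Q(k,k)=1/(\theta_kM_k^2)$.
\item At the points $(k,0)$ and $(0,k)$, which have total $Q$-mass at most $2\sigma$, it lies in $[\frac12,1]$.
\item At $(0,0)$ it lies in $[1,1+\sigma]$. Everywhere else it equals $1$.
\end{itemize}
So $P$ is a distribution with $P^\times=Q$.

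Offer each $x_k$ at price $g_kM_k/2$. Type $(k,k)$ strictly prefers $x_k$ to every earlier option, and later options cost more. This proves the first of the following bounds, and the list above proves the second:
\begin{equation}\label{eq:embed}
\Rev(P)\ge\frac18\sum_kc_kg_k,\qquad\chi(P)^2\le\sigma+\frac1{16}\sum_kc_k^2\theta_k.
\end{equation}
Doubling of the scales gives $r_1,r_2\le2$, and hence $\BRev(P)\le2(r_1+r_2)\le8$. Also $\E_QN\le\int_0^\infty\min\{1,4/s^2\}\,ds=4$. By \eqref{eq:half}, $\Rev(Q)\le2(r_1+r_2)+2\E_QN\le16$.

The definition of $P$ and the bound on $\chi$ do not involve the lotteries. Taking additive $u_k=(1,1)$, weights $c_k=\delta/k$ with $\delta\le1$, and small $\sigma$ gives $\chi(P)\le\delta$ and $\E_PN=\infty$. Since $N$ is $1$-Lipschitz in $\ell_1$, this is the example mentioned under Related Work.

\paragraph{Building ladders from tracks.}
A family of \emph{tracks}, indexed by $a$, consists of vectors $z_a$ with $0<z_{a2}\le z_{a1}\le1$, vectors $y_a\in[0,\frac14]^2$, and numbers $b_a\in[0,\frac14]$ and $h_a\in(0,\frac18]$, such that
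\begin{equation}\label{eq:track}
z_a\cdot y_a-b_a\ge z_a\cdot y_{a'}-b_{a'}+h_a\qquad\text{for all }a'\ne a.
\end{equation}
Give each track an interval $I_a\subseteq[\frac12,\frac34)$. For each multiple $\tau$ of $h_a$ in $I_a$, create a step $(a,\tau)$ with $g=h_a$. Its valuation has $u(\{1\})=1$, $u(\{2\})=z_{a1}$ and $u(\{1,2\})=1+z_{a2}$. This valuation is submodular, and it is additive if $z_{a1}=z_{a2}$. Its lottery gives $\{2\}$, $\{1,2\}$ and $\{1\}$ with probabilities $y_{a1}$, $y_{a2}$ and $\tau-b_a-y_{a2}$. These are nonnegative and sum to at most one.

Step $(a,\tau)$ values the lottery of step $(a',\tau')$ at $\tau'-b_{a'}+z_a\cdot y_{a'}$. Sort the steps by $\tau$, breaking ties arbitrarily. Provided each step has finitely many predecessors, the result is a ladder. Indeed, an earlier step on the same track has $\tau'\le\tau-h_a$, earlier steps on other tracks are covered by \eqref{eq:track}, and a step values its own lottery at no less than $\frac14$.

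Given positive $w_1\ge w_2\ge\cdots$ with sum at most $\frac14$, we obtain additive tracks by setting
\[
z_a=(2^{-a},2^{-a}),\qquad y_a=\Big(0,\sum_{j\ge a}w_j\Big),\qquad b_a=\frac34\sum_{j\ge a}2^{-j}w_j,\qquad h_a=\frac{2^{-a}w_a}4.
\]
To check \eqref{eq:track}, write $z_a\cdot y_{a'}-b_{a'}=\sum_{j\ge a'}w_j(2^{-a}-\frac342^{-j})$. The terms with $j\ge a$ are positive, and the term $j=a$ equals $h_a$. The terms with $j<a$ are negative, and the term $j=a-1$ is at most $-2h_a$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $w_a=2^{-a}/4$ and $I_a=[\frac34-\frac1{4a},\frac34)$ for all $a\ge1$. Each step has finitely many predecessors, and $\sum_kg_k\ge\sum_a(\frac1{4a}-h_a)=\infty$. With $c_k=1$, \eqref{eq:embed} gives $\Rev(P)=\infty$.

Since $f$ is subquadratic, we can choose each $M_k$ so that also $f(\lambda_k)\le2^{-k}\sigma\lambda_k^2$. As $\lambda_k\le\theta_kM_k$, we have $Q(k,k)\le\lambda_k^{-2}$. Therefore $D_f(P)\le\sigma+2\sigma f(\frac12)+f(1+\sigma)$, which tends to $0$ with $\sigma$.

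(ii) Take $K$ tracks with $w_a=1/(4K)$ and $I_a=[\frac12,\frac34)$. Track $a$ has exactly $4K2^a$ steps. So $\sum_kg_k=K/4$ and $\sum_k\theta_k=4K^2$. With $c_k=1$, \eqref{eq:embed} gives $\Rev(P)\ge K/32$ and $\chi(P)^2\le\frac12+K^2/4\le K^2$.

(iii) We turn the steps of the ladder from (i) into new tracks. Write its $a$-th valuation as $(1,\vartheta_a)$, the marginal probabilities of its $a$-th lottery as $4y_a$, and its $a$-th gap as $4\gamma_a$. Then $\gamma_a\le\frac14$, $\sum_a\gamma_a=\infty$, and $(1,\vartheta_a)\cdot(y_a-y_{a'})\ge\gamma_a$ for $a'<a$.

Fix $J$ with $\Gamma=\sum_{a\le J}\gamma_a\ge\delta^2$. Set $s_J=1$ and $s_a=s_{a+1}\gamma_{a+1}/2$ for $a<J$. For $a\le J$, let
\[
z_a=s_a(1,\vartheta_a),\qquad b_a=h_a=s_a\gamma_a/2.
\]
For $a'<a$, \eqref{eq:track} holds because $z_a\cdot(y_a-y_{a'})\ge s_a\gamma_a=b_a+h_a$. For $a'>a$, it holds because $b_{a'}\ge b_{a+1}=s_a\ge z_a\cdot y_{a'}+b_a+h_a$.

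With $I_a=[\frac12,\frac34)$, track $a$ has between $1/(8h_a)$ and $1/(2h_a)$ steps, each with $\theta=s_a$. Give these steps the weight $c=\delta\gamma_a/\sqrt\Gamma$. Then
\[
\sum_kc_k^2\theta_k\le\sum_{a\le J}\frac{\delta^2\gamma_a^2}{\Gamma}\cdot\frac{s_a}{2h_a}=\delta^2,\qquad\sum_kc_kg_k\ge\frac{\delta\sqrt\Gamma}8.
\]
For $\sigma\le\delta^2/2$, \eqref{eq:embed} gives $\chi(P)\le\delta$ and $\Rev(P)\ge\delta\sqrt\Gamma/64$. Now take $J$ large.

(iv) For $k\ge1$, agent $1$ has value $M_k$ with probability $1/M_k$, and otherwise she has value $0$. Agent $2$ has value $2^{-k}$ with probability $2^{-k}$. Let $Q$ be the product. For scales that at least double, $\Rev(Q)\le3$.

Let $P_0$ be the coupling in which agent $2$ has value $2^{-k}$ whenever agent $1$ has value $M_k$, and let $P=(P_0+Q)/2$. Offer the item to agent $1$ at price $M_k$ when agent $2$ reports $2^{-k}$. This is DSIC and earns at least $\frac12$ for each $k$, so $\Rev(P)=\infty$.

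When agent $1$ has value $M_k$, the ratio $P/Q$ lies in $[\frac12,2^k]$. When she has value $0$, it lies in $[1-\sigma,(1-\sigma)^{-1}]$, provided $M_k\ge2^k/\sigma$ for all $k$. Choose the scales so that also $\sum_k(f(\frac12)+f(2^k))/M_k\le\sigma$. Then $D_f(P)$ tends to $0$ with $\sigma$.
\end{proof}

\section{Proofs missing from Section~\ref{sec:apps}}\label{app:simple}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
\emph{One agent.} Let $P$ be the prior and let $Q=P^\times$. We may assume $0<r<\infty$ and $\kappa<\infty$. Put $a_j=\sqrt{r_j/r}$ and $\kappa_d=\sum_{|S|=d}\chi_S\prod_{j\in S}a_j$, so that $\kappa_2+\kappa_3\le\kappa$. For $A\subseteq[m]$, let $X_A=\sum_{j\in A}\min\{v_j,r\}$ and $\mu(A)=\E X_A$, and write $\mu=\mu([m])$.

By \eqref{eq:half}, $p-2p'(v^{j^*})\le\min\{p,2N\}\le2\min\{p,N\}$. Since $\E p'(v^j)\le r_j$, the decomposition \eqref{eq:decomp} gives
\[
\E_Pp\le2r+4(\mu+\E_PH+\E_PW).
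\]

For $H$, note that $\E_Q[\min\{v_j,v_k\}\one\{v_j,v_k>r\}]\le2r_jr_k/r$. We use $L^{\{j,k\}}=1+L_{\{j,k\}}$, Cauchy--Schwarz and \eqref{eq:pair} to get
\[
\E_PH\le\sum_{j<k}\Big(\frac{2r_jr_k}r+12\chi_{\{j,k\}}\sqrt{r_jr_k}\Big)\le(1+12\kappa_2)r.
\]

For $W$, expand $L^S=\sum_{U\subseteq S}L_U$ for each triple $S$, and apply Cauchy--Schwarz in the coordinates of $U$. This gives
\[
P(v_j>s\ \text{for all }j\in S)\le\sum_{U\subseteq S}\chi_U\prod_{j\in U}\sqrt{r_j/s}\prod_{j\in S\setminus U}\frac{r_j}s,
\]
where $\chi_\emptyset=1$ and $\chi_{\{j\}}=0$. Summing over triples,
\[
\E_P(n_s-2)_+\le\E_P\tbinom{n_s}3\le\tfrac16(r/s)^3+\kappa_2(r/s)^2+\kappa_3(r/s)^{3/2}.
\]
Integrating over $s>r$ gives $\E_PW\le(\frac1{12}+\kappa_2+2\kappa_3)r$. Altogether,
\begin{equation}\label{eq:one}
\Rev(P)\le4\mu+(7+52\kappa)r.
\end{equation}

By \eqref{eq:trunc} and Cauchy--Schwarz, the covariance under $P$ of $\min\{v_j,r\}$ and $\min\{v_k,r\}$ is at most $2r\chi_{\{j,k\}}\sqrt{r_jr_k}$. Hence $\operatorname{Var}_P(X_A)\le2r^2(1+2\kappa)$. By Chebyshev's inequality, $X_A\ge\mu(A)-2(1+\kappa)r$ with probability at least $\frac12$. If $\BRev_A$ denotes the best revenue from pricing the bundle $A$, then
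\begin{equation}\label{eq:core}
\mu(A)\le2\,\BRev_A+2(1+\kappa)r.
\end{equation}
Taking $A=[m]$ in \eqref{eq:core} and substituting into \eqref{eq:one} proves the single-agent bound.

\emph{Many agents.} Let $\rho_j<\infty$ be the optimal revenue from item $j$ alone, and let $c_j=2\rho_j$. Write $v_{ij}$ for agent $i$'s value for item $j$. Posting the price $c_j$ shows that $\Pr[\max_iv_{ij}>c_j]\le\frac12$.

Let $w_i$ be the additive valuation with $w_{ij}=(v_{ij}-c_j)_+$. Since $w_{ij}$ is a function of $t_{ij}$, the bounds \eqref{eq:one} and \eqref{eq:core} apply to $w_i$ with the same $\kappa$. Denote the corresponding quantities by $r^{(i)}$ and $\mu^{(i)}$. Offer item $j$ to the agents in turn at prices $c_j+s_i$, with $s_i>0$. Each agent is reached with probability at least $\frac12$. Optimizing the $s_i$ and summing over $j$ gives
\[
\sum_ir^{(i)}\le2\,\SRev.
\]

Apply \eqref{eq:half} to each agent's interim mechanism, with $w=w_i$. Since $v_{ij}-w_{ij}\le c_j$ and each item is allocated at most once,
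\[
\RevB(\D)\le2\sum_i\Rev(w_i)+2\sum_jc_j\le8\sum_i\mu^{(i)}+(32+208\kappa)\,\SRev.
\]

Finally, let $A_i=\{j:\max_{k\ne i}v_{kj}\le c_j\}$. This set is independent of agent $i$'s type and contains each item with probability at least $\frac12$. Agent $i$'s surplus at the highest competing bids is at least $w_i(A_i)$. By \eqref{eq:core}, an entry fee therefore earns at least $\frac12\mu^{(i)}(A_i)-(1+\kappa)r^{(i)}$ from her. Taking expectations and summing over agents,
\[
\sum_i\mu^{(i)}\le4\,\BVCG+4(1+\kappa)\sum_ir^{(i)}\le4\,\BVCG+8(1+\kappa)\,\SRev.
\]
Substituting this into the previous display gives $\RevB(\D)\le32\,\BVCG+(96+272\kappa)\,\SRev$.
\end{proof}

\end{document}
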